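# Federated Optimization under Arbitrary Participation: The Optimal Rate Is 1/log T

Claude

*Autonomous unpublished manuscript*

## Abstract

In client-centric federated learning (FL), clients decide when to participate and how much to compute. Existing convergence theorems restrict the participation pattern, and without a restriction the known bounds have an error floor. We show that no restriction is needed to fit the clients who do participate. For every participation sequence, including one that reacts to the models, our algorithm outputs a model and a long time window such that the average loss of the clients in that window has expected squared gradient norm $O(L\Delta/\log T)$. The losses are smooth and nonconvex, and the model is fixed before the window opens. We allow noise, delays and unequal local work, and need no bound on heterogeneity, dimension or population size. The rate is optimal among all randomized algorithms, even if the client weights are chosen in hindsight. Attaining it requires $\Omega(\log T)$ models in circulation, so FedAvg and its adaptive variants have a floor for every weighting. Finally, when $m$ of $n$ clients respond per round, representing $w$ clients to inverse-polynomial accuracy takes $(n/m)^{\Theta(w)}$ rounds, up to polynomial factors.

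## 1 Introduction

Federated learning trains a shared model on data that stay with the clients [3]. In the client-centric regime of Sun et al. [1] and Yang et al. [2], the server does not schedule the work. Clients join at will, choose their own amount of computation, and report late.

Sun et al. analyze this regime under uniformly random participation. In a remark, they ask what happens when participation is entirely arbitrary. Their answer, like that of [2], is an error floor $\Omega(\sigma_g^2)$, where $\sigma_g$ measures heterogeneity. Arbitrary participation, however, raises two different obstacles.

- **Missing clients.** The example behind the floor has a client that never appears. No algorithm can fit that client, but this says nothing about the clients who do appear.
- **A moving population.** The clients who supplied one gradient may be gone before the next step. A step that helps one group can hurt its successor, and there is no fixed objective to descend.

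The second obstacle has so far been handled by assuming that participation is random, periodic, balanced or regularly recurring. Each of these assumptions limits the freedom that defines the regime. We therefore ask:

> **With no condition on participation, can the server find a model that is stationary for the clients who participate, and how fast?**

Our main contributions are as follows.

- We propose **CC-FedDyadic**, in which clients compute at randomly chosen stale models. Its error is $O(L\Delta/\log T)$ under every participation rule (Theorem 4.1). To our knowledge, this is the first vanishing stationarity guarantee for nonconvex FL that assumes nothing about participation, heterogeneity or population size.
- We prove a matching lower bound for all randomized algorithms. It holds for well-conditioned convex losses and for all weightings in which no client has more than half the weight (Theorem 5.1).
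- We show that an algorithm with $M$ models in circulation has error $\Omega(L\Delta/M)$ however long it runs (Theorem 5.2). This is also tight.
- For a fixed population, we determine the exponent of the round complexity up to a constant factor (Theorem 5.4).

**Organization.** Section 2 defines the protocol and the goals. Section 3 presents the algorithm, Section 4 its convergence, and Section 5 the lower bounds. Section 6 discusses related work and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 The Client-Centric Protocol

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. A run consists of $N$ *sessions*, numbered in the order in which they start. In session $s$, client $i_s$ downloads from the server, computes $K_s\ge1$ stochastic gradients, and sends a report.

The pair $(i_s,K_s)$ is chosen by an **arbitrary rule**. The rule may use the losses, everything that happened in earlier sessions, and all published models. The client's own random draws in session $s$ are made after this choice.

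The report of session $s$ is available before session $s+D+1$ starts. In the notation of [1], with $T$ rounds, buffer size $m$ and maximum delay $\tau$, we have $N=mT$ and may take $D=m(2\tau+1)$.

### 2.2 Stationarity for the Participants

A *window* is a set $I$ of consecutive sessions. Its loss is
$$F_I(x)=\frac1{|I|}\sum_{s\in I}f_{i_s}(x).$$
Our upper bound meets a strong goal: output a long window $I$ and a model $\hat x$, fixed before $I$ opens, with small $\|\nabla F_I(\hat x)\|^2$.

Our lower bounds apply to a weaker goal. Let $\Lambda_w$ be the set of probability vectors on the clients with all entries at most $1/w$. Define
$$f_\lambda=\sum_i\lambda_if_i,\qquad \mathrm{Err}_w(x)=\min_{\lambda\in\Lambda_w}\|\nabla f_\lambda(x)\|^2 .$$
Here the weights are chosen after seeing $x$. If $\mathrm{Err}_w(x)\ge\varepsilon^2$, then along one unit direction the average loss of *every* group of $w$ clients decreases at rate at least $\varepsilon$.

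A window of at least $w$ sessions gives weights in $\Lambda_w$ when each client participates once. So does a window made of whole rounds of $m\ge w$ distinct clients.

## 3 Client-Centric Dyadic Optimization

### 3.1 Limitations of Single-Model FL

We call an algorithm an **$M$-model algorithm** if it has two properties:

1. Before each client is chosen, the server publishes at most $M$ points.
2. Every query $y$ in session $s$ satisfies $\|y-x\|\le2\|\nabla f_{i_s}(x)\|/L$ for one of these points $x$.

Local gradient descent with $\eta_lK\le1/L$ satisfies the second property, because it travels at most $((1+\eta_lL)^K-1)\|\nabla f_{i_s}(x)\|/L$. Hence, with exact gradients, no delay and this step condition, FedAvg [3], FedAdam [4], FedBuff [5] and the three optimizers of [1] are 1-model algorithms.

Theorem 5.2 shows that all of them can fail forever, for any server hyperparameters. Clients who join only at certain models can keep the iterate drifting, while hiding a direction that would help everyone.

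### 3.2 Methodology

Let $N=2^kw$. For $0\le j\le k$, let $\mathcal D_j$ be the partition of the run into consecutive windows of length $2^jw$. Write $I_j(s)$ for the window of $\mathcal D_j$ that contains $s$. For $j\ge1$, each $I\in\mathcal D_j$ has a first half $I^-$ and a second half $I^+$. Let $I^\circ$ be $I^-$ without its last $D$ sessions.

> **Algorithm 1: CC-FedDyadic**
>
> **Input:** $x_0$, $w$, $k$, $\eta=1/(4L)$, and probabilities $\pi_j\propto(2/3)^j$ on $\{1,\dots,k\}$.
>
> **At the client in session $s$**
> 1. Set $r_{s,1}=\dots=r_{s,k}=0$.
> 2. Repeat $K_s$ times, independently: draw $j\sim\pi$, compute a stochastic gradient $g$ at $x_{I_j(s)}$, and add $g/(K_s\pi_j)$ to $r_{s,j}$.
> 3. Send the nonzero vectors $r_{s,j}$.
>
> **At the server (concurrently)**
> 1. Assign the model $x_0$ to the whole run.
> 2. When a window $I\in\mathcal D_j$ with $j\ge1$ opens, set $x_{I^-}=x_I$.
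> 3. Just before $I^+$ opens, set
> $$\hat g_I=\frac1{|I^-|}\sum_{s\in I^\circ}r_{s,j},\qquad x_{I^+}=x_I-\eta\hat g_I .$$
>
> **Output:** $(x_{\hat I},\hat I)$. The level $j$ is uniform in $\{0,\dots,k\}$ and $\hat I$ is uniform in $\mathcal D_j$, independently of the run.

#### 3.2.1 Workflow of Algorithm 1

Every window has a model that stays frozen while the window is open. The first half inherits that model and measures a gradient there. The second half receives the model moved by one gradient step. Each half is then treated in the same way.

The server stores $k$ models and $k$ running sums. It never uses client identities, and clients keep no state. If $k=0$, no queries are made and the output model is $x_0$.

#### 3.2.2 Key Algorithmic Designs

**(a) One step per time scale.** A gradient measured over some period is applied only to the next period of equal length. It is discarded afterwards, so short-lived groups cannot drag the model indefinitely.

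**(b) Random staleness.** A client draws its model after deciding to join. All $k$ models are therefore evaluated on the same population, even when $K_s=1$.

**(c) Normalized reports.** As in [1, 2, 6], dividing by $K_s$ gives all sessions equal weight.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $f_i$ has an $L$-Lipschitz gradient, and $f_i(x_0)-\inf f_i\le\Delta$.

**Assumption 2 (Bounded Local Variance).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma_l^2$.

Assumption 1 asks each loss to be bounded below, as nonnegative losses are. We assume neither bounded gradients nor bounded heterogeneity.

**Theorem 4.1 (Convergence under Arbitrary Participation).** *Suppose Assumptions 1 and 2 hold and $w\ge36(D+6)$. Let $\phi=\mathbb E\big[\frac1N\sum_s1/K_s\big]$. For every participation rule, Algorithm 1 satisfies*
$$\sum_{j=0}^k\frac1{|\mathcal D_j|}\sum_{I\in\mathcal D_j}\mathbb E\|\nabla F_I(x_I)\|^2\le48L\Delta+\frac{1296\,\sigma_l^2\phi}{w}. \tag{1}$$
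*Hence $\mathbb E\|\nabla F_{\hat I}(x_{\hat I})\|^2$ is at most the right side divided by $k+1$.*

*Proof.* See Appendix A. ∎

Taking $w=m\lceil\sqrt T\rceil$ and the largest $k$ with $2^kw\le mT$ gives the following.

**Corollary 4.2 (Convergence Rate).** *If $\tau+1\le c\sqrt T$ for a small absolute constant $c$, the output window has at least $m\sqrt T$ sessions, and*
$$\mathbb E\|\nabla F_{\hat I}(x_{\hat I})\|^2=O\!\left(\frac{L\Delta}{\log T}+\frac{\sigma_l^2\phi}{m\sqrt T\log T}\right).$$

**Remark 4.3 (Why Is There No Floor?).** If the two halves of a window have aligned gradients, the step lowers the loss in the second half. If they do not, the gradients partly cancel, and the window's gradient is smaller than theirs. The total decrease available is $\Delta$, and all scales share it. So participation can keep the error above $\varepsilon^2$ on only $O((L\Delta+\sigma_l^2/w)/\varepsilon^2)$ scales, whatever the length of the run. At every other scale, the error is small on average over windows that cover all $N$ sessions.

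**Remark 4.4 (Relation to the Known Floor).** Let $f=\frac1n\sum_if_i$ and suppose $\|\nabla f_i-\nabla f\|\le\sigma_g$ for all $i$. Then $\|\nabla f(\hat x)\|\le\|\nabla F_{\hat I}(\hat x)\|+\sigma_g$, so the output also approaches the floor of [1, 2] for $f$.

The algorithm can also start where an existing method stalls. If $\|\nabla f(x_0)\|=O(\sigma_g)$ and each $f_i$ is $\mu$-strongly convex, then $\Delta=O(\sigma_g^2/\mu)$. The leading term becomes $O\big((L/\mu)\,\sigma_g^2/\log T\big)$.

## 5 Lower Bounds

In this section gradients are exact, there is no delay, $x_0=0$, and $c>0$ denotes absolute constants. Every instance satisfies Assumption 1 for arbitrary given $L,\Delta>0$.

Theorems 5.1 and 5.4 allow any randomized algorithm of the following form. The participating sets $S_1,\dots,S_T$ are known in advance. In round $t$, each client in $S_t$ sees the complete history of all earlier rounds. It then makes up to $K$ adaptive value and gradient queries to its own loss. The output $\hat x$ is any function of the history. The number $K$ is arbitrary, and the dimension of the instance may depend on it.

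**Theorem 5.1 (The Logarithm Is Necessary).** *Let $N\ge w\ge2$, and let $N$ clients participate once each, one after another. There is a random instance, with strongly convex losses of condition number at most $8$, on which every algorithm satisfies*
$$\mathrm{Err}_w(\hat x)\ge\frac{cL\Delta}{\log(2N/w)}$$
*with probability at least $1/2$.*

*For nonconvex losses that also satisfy $\|\nabla f_i\|\le G$ and $\|\nabla f_i-\nabla f\|\le\sigma_g$, the same holds with $\min\{L\Delta,G^2,\sigma_g^2\}$ in place of $L\Delta$.*

The second statement shows that the logarithm remains under all four standing assumptions of [1].

**Theorem 5.2 (Many Models Are Necessary).** *For every $M\ge1$, there are a random instance on $\mathbb R^2$ and a model-dependent participation rule with the following property. After any number of sessions, every $M$-model algorithm satisfies*
$$\mathrm{Err}_1(\hat x)\ge cL\Delta/M$$
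*with probability at least $2/3$. All gradients in this instance have squared norm $O(L\Delta/M)$.*

Now apply Theorem 4.1 to the first $2^kw$ sessions, with $k=\min\{M,\lfloor\log_2(N/w)\rfloor\}$. Together with the two theorems above, this gives the minimax rate.

**Corollary 5.3 (Minimax Rate).** *Let $N\ge w\ge216$. Consider $M$-model algorithms that output a model $\hat x$ and a window $I$ of at least $w$ sessions. Over all instances and participation rules, the minimax value of $\mathbb E\|\nabla F_I(\hat x)\|^2$ is*
$$\Theta\!\left(\frac{L\Delta}{\min\{M,\ \log(2N/w)\}}\right).$$

Theorem 5.1 uses clients who never return. The exponential cost persists in a fixed population.

**Theorem 5.4 (Returning Clients).** *Let $56\le w\le m\le n$, and suppose $m$ distinct clients participate in each round.*

*(a) If $T\le\frac12(n/m)^{w/12}$, there are a schedule and a random instance on which every algorithm has $\mathrm{Err}_w(\hat x)\ge cL\Delta/n^7$ with probability at least $1/2$. The losses are strongly convex, with condition number $O(n^{7/2})$.*

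*(b) If $w\le m/2$, let $W=\lceil n(n/m)^{2w}\rceil$. An algorithm with $K=W$ attains $\mathrm{Err}_w(\hat x)\le\varepsilon^2$ on every schedule within $W\lceil2L\Delta/\varepsilon^2\rceil$ rounds.*

*Proofs.* See Appendix B. ∎

**Remark 5.5 (The Cost of Dropping Stragglers).** Suppose each round hears from 99% of the clients. At accuracy of order $L\Delta/n^7$, a number of rounds polynomial in $n$ can represent only $\Theta(\log n)$ clients in the worst case. Representing a constant fraction of the clients takes $e^{\Theta(n)}$ rounds. With full participation, gradient descent represents all of them in $O(n^7)$ rounds.

## 6 Related Work

### 6.1 Flexible Client Participation

The closest FL results are the floors in [1, 2]. Vanishing bounds for the uniform objective are known under:

- limited inactivity [7];
- balanced or mixing participation [8];
- periodic participation [9];
- independent availability, with probabilities that are bounded below on average [10].

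Tyurin [11] determines the time complexity for arbitrary worker speeds. With heterogeneous data, each iteration of the optimal method must hear from every worker. None of these results gives a vanishing error for an arbitrary stream of clients who each appear once.

### 6.2 Optimizing a Reweighted Objective

Under a fixed participation law, one can optimize the objective that the law induces; see, for example, [12]. Eichner et al. [13] train a separate model for each known block of a cyclic pattern, with convex losses.

The idea of accepting any sufficiently spread weighting is due to Su and Vaidya [14]. They prove asymptotic fault-tolerant convergence for convex functions of one variable. Our criterion $\mathrm{Err}_w$ is a stationarity analogue of theirs, and we obtain finite-time upper and lower bounds for vector models.

### 6.3 Prediction from Arbitrary Sequences

Drucker [15] showed that the mean of an arbitrary bounded sequence can be predicted on a randomly chosen window with squared error $O(1/\log T)$. Qiao and Valiant [16] proved this rate optimal. We borrow from these works the random dyadic scale and the telescoping over scales.

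For a finite class $\mathcal H$ with fully observed losses, Qiao and Valiant [17] obtain excess risk $O((\log\log|\mathcal H|+\log\log T)/\log T)$. Applied to a net in $\mathbb R^d$, this is vacuous when $d\ge T$. Theorem 4.1 bounds stationarity instead. It is dimension-free, has no $\log\log T$ factor, and uses as little as one noisy gradient per loss. The lower bounds of [16, 17] rely on the future being unknown, whereas ours hold for weights chosen in hindsight.

Local regret [18] also measures gradients of window averages, but its algorithms query past losses at new points. Departed clients cannot answer such queries. Our correction of each level by the next is similar in spirit to online gradient boosting [19].

Our lower bounds use chains split among machines [20], random rotations with flat regions [21], and radial truncation [22].

## 7 Conclusion

Arbitrary participation does not prevent convergence for the participating clients. The optimal rate is $\Theta(L\Delta/\log T)$, and it requires logarithmically many models in circulation. Polynomial rates therefore need some restriction on participation, even if any spread-out reweighting of the objective is acceptable.

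These are worst-case results, and we have not optimized constants or run experiments. Two questions remain open: the exact dependence on $\sigma_g$ when $\sigma_g^2\ll L\Delta$, and the best accuracy threshold in Theorem 5.4(a).

# Appendix

## A Proof of Theorem 4.1

Subtract $\inf f_i$ from each $f_i$. Every $f_i$ and every $F_I$ is then nonnegative and $L$-smooth, so it satisfies
$$\|\nabla F(x)\|^2\le2LF(x). \tag{2}$$

Let $e_I=\hat g_I-\nabla F_{I^-}(x_I)$. Let $A_j$, $V_j$ and $B_j$ be the averages over $I\in\mathcal D_j$ of $\|\nabla F_I(x_I)\|^2$, $F_I(x_I)$ and $\|e_I\|^2$, respectively. Note that $V_k\le\Delta$.

**Bounding one window.** Fix $I\in\mathcal D_j$ with $j\ge1$, and write
$$a=\nabla F_{I^-}(x_I),\qquad b=\nabla F_{I^+}(x_I),\qquad b'=\nabla F_{I^+}(x_{I^+}),$$
$$e=e_I,\qquad \hat g=a+e,\qquad \delta=F_{I^+}(x_I)-F_{I^+}(x_{I^+}).$$
Smoothness and $\eta=1/(4L)$ give $\langle b,\hat g\rangle\le4L\delta+\frac18\|\hat g\|^2$. Therefore
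$$\|a+b\|^2=\|a\|^2+\|b\|^2-2\langle b,e\rangle+2\langle b,\hat g\rangle\le\|a\|^2+\|b-e\|^2+\tfrac14\|\hat g\|^2+8L\delta .$$
Smoothness also gives $\|b-b'\|\le\frac14\|\hat g\|$. By Cauchy–Schwarz,
$$\|b-e\|^2\le\big(\|b'\|+\tfrac14\|a\|+\tfrac54\|e\|\big)^2\le\tfrac53\|b'\|^2+\tfrac5{16}\|a\|^2+\tfrac{125}{16}\|e\|^2,$$
and $\frac14\|\hat g\|^2\le\frac13\|a\|^2+\|e\|^2$. Since $1+\frac5{16}+\frac13\le\frac53$, we obtain
$$\|a+b\|^2\le\tfrac53\big(\|a\|^2+\|b'\|^2\big)+8L\delta+9\|e\|^2 .$$

We have $\nabla F_I(x_I)=(a+b)/2$ and $x_{I^-}=x_I$. Averaged over $I\in\mathcal D_j$, the quantity $\|a\|^2+\|b'\|^2$ equals $2A_{j-1}$, and $\delta$ equals $2(V_j-V_{j-1})$. Hence, on every sample path,
$$A_j\le\tfrac56A_{j-1}+4L(V_j-V_{j-1})+\tfrac94B_j. \tag{3}$$

**Summing over scales.** Fix $q\in\{0,\dots,k\}$ and sum (3) over $j=q+1,\dots,k$. This gives
$$\tfrac16\sum_{j=q}^kA_j-A_q\le4L(V_k-V_q)+\tfrac94\sum_{j>q}B_j .$$
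By (2), $A_q\le2LV_q$. Thus
$$\tfrac16\sum_{j=q}^kA_j+2LV_q\le4L\Delta+\tfrac94\sum_{j>q}B_j. \tag{4}$$

**Bounding $B_j$.** Let $\ell=2^{j-1}w$. Then
$$e_I=\frac1\ell\sum_{s\in I^\circ}\big(r_{s,j}-\nabla f_{i_s}(x_I)\big)-\frac1\ell\sum_{s\in I^-\setminus I^\circ}\nabla f_{i_s}(x_I).$$
For $s\in I$, the values $x_I$, $i_s$ and $K_s$ are determined before the draws of session $s$. The terms of the first sum are therefore martingale differences. Their conditional second moments are at most
$$\frac{\|\nabla f_{i_s}(x_I)\|^2+\sigma_l^2}{K_s\pi_j}.$$
By (2), they are square integrable whenever $\mathbb EV_j<\infty$. The second sum has $D$ terms, and we bound it by Cauchy–Schwarz. Together,
$$\mathbb E\|e_I\|^2\le\frac2{\ell^2}\sum_{s\in I}\mathbb E\left[\Big(\frac1{\pi_j}+D\Big)\|\nabla f_{i_s}(x_I)\|^2+\frac{\sigma_l^2}{K_s\pi_j}\right].$$
Apply (2), use $|I|=2\ell$, and average over $I$:
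$$\mathbb EB_j\le\frac{2^{1-j}}w\left[8L\Big(\frac1{\pi_j}+D\Big)\mathbb EV_j+\frac{4\sigma_l^2\phi}{\pi_j}\right].$$
Since $\pi_j\ge\frac13(2/3)^{j-1}$, we have $\sum_j2^{1-j}/\pi_j\le12$. Also $\sum_j2^{1-j}\le2$. Hence
$$\tfrac94\sum_{j>q}\mathbb EB_j\le\frac{36(D+6)}w\max_{j>q}L\,\mathbb EV_j+\frac{108\sigma_l^2\phi}w. \tag{5}$$

**Merging the bounds.** Let $\Phi=4L\Delta+108\sigma_l^2\phi/w$. We show by downward induction that $L\,\mathbb EV_q\le\Phi$. This holds for $q=k$.

Suppose it holds for all $j>q$. By (5) and $w\ge36(D+6)$, the right side of (4) has expectation at most $2\Phi$. So it holds for $q$.

Finally, (4) with $q=0$ gives $\sum_j\mathbb EA_j\le12\Phi$, which is (1). ∎

## B Proofs for Section 5

We construct instances with convenient constants and then rescale. Suppose an instance has smoothness $L_1$, gap $\Delta_1$ and error $\varepsilon^2$. Replace $f_i(x)$ by $(L/L_1)\alpha^2f_i(x/\alpha)$, where $\alpha^2=L_1\Delta/(L\Delta_1)$. The new instance has smoothness $L$, gap $\Delta$ and error
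$$\varepsilon^2\,\frac{L\Delta}{L_1\Delta_1}. \tag{6}$$
Condition numbers and the $M$-model property are unchanged.

### B.1 Hiding Coordinates from Randomized Algorithms

A *template* on $\mathbb R^p$ consists of functions
$$g_i(\xi)=b_i(\xi)+\frac\mu2\|\xi\|^2+\frac12\sum_{\{a,a'\}\in\mathcal L_i}(\xi_a-\xi_{a'})^2,\qquad\mu>0 .$$
Here $b_i$ is convex and $C^2$, and it depends only on a set $C_i$ of coordinates. The pairs in $\mathcal L_i$ are the *links* of client $i$. We assume that $g_i$ is $L_0$-smooth and that $b_i(0)-\inf(b_i+\frac\mu2\|\cdot\|^2)\le\Delta_0$.

Given a schedule, define the *exposed* coordinates as follows. Set $\mathcal E_0=\emptyset$. Let $\mathcal E_{t,i}$ consist of $\mathcal E_{t-1}\cup C_i$ and all coordinates connected to that set by paths of links in $\mathcal L_i$. Set $\mathcal E_t=\bigcup_{i\in S_t}\mathcal E_{t,i}$.

**Lemma B.1.** *Suppose $\|\nabla g_\lambda(\xi)\|\ge\varepsilon$ for all $\lambda\in\Lambda_w$ and all $\xi$ supported on $\mathcal E_T$. Then for every $K$ there are random losses $f_i$ on which every algorithm has $\mathrm{Err}_w(\hat x)\ge\varepsilon^2/4$ with probability at least $1/2$. They are $(L_0+1)$-smooth and $\frac\mu2$-strongly convex, have gap at most $\Delta_0$, and satisfy $\|\nabla f_i(0)\|=\|\nabla g_i(0)\|$.*

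*Proof.* Let $U$ be a uniformly random $d\times p$ matrix with orthonormal columns $U_a$. Let $r(x)=\sqrt{1+\|x\|^2}$ and $P=\max_i|\mathcal L_i|$. For a small $\theta\in(0,1)$, define
$$f_i(x)=b_i(U^\top x)+\frac\mu2\|x\|^2+\frac12\sum_{\{a,a'\}\in\mathcal L_i}\big(|\langle U_a-U_{a'},x\rangle|-\theta r(x)\big)_+^2 .$$

**Regularity.** Let $q$ be one link term and let $\nu=U_a-U_{a'}$. We have $\|\nu\|=\sqrt2$, $\|\nabla r\|\le1$ and $\|\nabla^2r\|\le1/r$. Where $u=\langle\nu,x\rangle-\theta r$ is positive,
$$\nabla q=u(\nu-\theta\nabla r),\qquad\nabla^2q=(\nu-\theta\nabla r)(\nu-\theta\nabla r)^\top-\theta u\nabla^2r,$$
and $u\le\sqrt2\,r$. The case of $-\nu$ is symmetric, and $q$ vanishes elsewhere. So $\nabla q$ is locally Lipschitz, and
$$-6\theta I\preceq\nabla^2q\preceq\nu\nu^\top+6\theta I\ \text{ a.e.},\qquad\|\nabla q-\langle\nu,x\rangle\nu\|\le3\theta r. \tag{7}$$
This gives the stated smoothness and strong convexity once $6P\theta\le\min\{1,\mu/2\}$. The link terms are nonnegative and vanish near $0$, which gives the claims about the gap and $\nabla f_i(0)$.

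**Unexposed coordinates stay small.** Consider an *ideal run* in which, in round $t$, the oracle of client $i$ omits every link with both ends outside $\mathcal E_{t,i}$. Its other links have both ends inside $\mathcal E_{t,i}$.

By induction, each query $x$ of this client is a function of the algorithm's randomness and the columns indexed by $\mathcal E_{t,i}$. Given these, any other column $U_a$ is uniform on the unit sphere of a subspace of dimension at least $d-p$. Markov's inequality gives
$$\Pr\big(|\langle U_a,x\rangle|>\theta r(x)/2\big)\le\frac4{\theta^2(d-p)} .$$
The same holds for the output $\hat x$ and $a\notin\mathcal E_T$.

There are at most $p(nTK+1)$ such events. For large $d$, with probability at least $1/2$, none of them occurs. In that case every omitted link has zero value and zero gradient at every query, so the real run equals the ideal run.

**The output is not stationary.** Let $B=2(\varepsilon+\max_i\|\nabla g_i(0)\|)/\mu$. If $\|\hat x\|\ge B$, strong convexity gives $\|\nabla f_\lambda(\hat x)\|\ge\varepsilon$.

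Otherwise, let $\xi$ be $U^\top\hat x$ with its unexposed coordinates set to zero. On the event above, (7) gives, for all $\lambda\in\Lambda_w$,
$$\|\nabla f_\lambda(\hat x)\|\ge\|\nabla g_\lambda(\xi)\|-(3P+L_0\sqrt p)\,\theta\sqrt{1+B^2}.$$
Choose $\theta$ small enough that the right side is at least $\varepsilon/2$, and then choose $d$. ∎

### B.2 Proof of Theorem 5.1

**The template.** Split the clients, in order, into blocks of size $\lfloor w/2\rfloor$, the last possibly smaller. There are at most $4N/w$ blocks. Pad with empty blocks to form the leaves of a complete binary tree of height $k$, where $1\le k\le3\log_2(2N/w)$. Identify each node with its interval of clients.

Give each non-root node $I$ three coordinates $u_I,v_I,z_I$, and set
$$g_i=\frac12\|\xi\|^2-\sum_{I\ni i}u_I+\frac12\sum_{I\not\ni i}(u_I-v_I)^2+\frac12\sum_{I\ni i}(v_I-z_I)^2 .$$
This is a template with $\mu=1$, $C_i=\{u_I:I\ni i\}$, $L_0=3$ and $\Delta_0=k/2$.

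**No $z_I$ is exposed.** Before $I$ begins, none of its three coordinates is exposed. The clients in $I$ expose only $u_I$, because they do not hold the link $\{u_I,v_I\}$. Later clients expose $v_I$, but they do not hold the link $\{v_I,z_I\}$.

**Bounding the gradient.** Fix $\lambda\in\Lambda_w$. Every leaf has mass at most $1/2$. Descend from the root, always to the heavier child, until the mass is first at most $1/2$. This gives a node $I$ with mass $\beta\in(1/4,1/2]$.

At $z_I=0$, the partial derivatives of $g_\lambda$ in $z_I$, $v_I$ and $u_I$ are
$$-\beta v_I,\qquad2v_I-(1-\beta)u_I,\qquad(2-\beta)u_I-(1-\beta)v_I-\beta .$$
Let $\gamma=\|\nabla g_\lambda(\xi)\|$. These expressions give, in turn, $|v_I|\le4\gamma$, $|u_I|\le18\gamma$ and $\beta\le41\gamma$. Hence $\gamma\ge1/164$. Lemma B.1 and (6) prove the first statement.

**Bounded gradients.** Before rescaling, $f_\lambda$ is $\frac12$-strongly convex and $\|\nabla f_\lambda(0)\|\le\sqrt k$. Its radial derivative is therefore at least $1$ wherever $\|x\|\ge R:=4\sqrt k$.

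Fix two smooth functions on $[0,\infty)$. The function $\chi$ is nondecreasing, equals $t$ on $[0,2]$, and is constant on $[3,\infty)$. The function $\psi$ is convex, vanishes on $[0,1]$, and has slope $1$ on $[2,\infty)$. Set
$$\Pi(x)=R\,\chi\!\Big(\frac{\|x\|}R\Big)\frac x{\|x\|},\qquad\tilde f_i(x)=f_i(\Pi(x))+R\,\psi\!\Big(\frac{\|x\|}R\Big).$$

One query to $f_i$ simulates a query to $\tilde f_i$. On the ball of radius $R$ we have $\tilde f_i=f_i$. Outside that ball, every $\tilde f_\lambda$ has radial derivative at least $1$. So the error bound carries over, and the gap does not increase.

The first and second derivatives of $\Pi$ have norms $O(1)$ and $O(1/R)$, while $\|\nabla f_i(\Pi(x))\|=O(R)$. Thus $\tilde f_i$ is $O(1)$-smooth and has gradient norm $O(\sqrt k)$. After rescaling, all squared gradient norms are $O(L\Delta)$. Replacing $\Delta$ by $\min\{\Delta,cG^2/L,c\sigma_g^2/L\}$ proves the second statement. ∎

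### B.3 Proof of Theorem 5.2

**The instance.** There is one client type for each set $A\subset\mathbb Z/4M\mathbb Z$ with $|A|=2M$. If buffers must contain $m$ distinct clients, take $m$ copies of each type. Define
$$\psi_A(u)=4\sin^2(\pi u)\,\mathbf 1\{\lfloor u\rfloor\bmod4M\in A\},\qquad h_A(u)=\int_0^u(1-\psi_A(t))\,dt .$$
Draw one phase $\omega$ uniformly from $[0,2\pi)$, and set
$$f_A(u,v)=h_A(u)+\psi_A(u)\sin(v-\omega).$$

The function $\psi_A$ has mean $1$, so $h_A$ has period $4M$. Since $h_A'\le1$, its oscillation is at most $4M$. The gap of $f_A$ is therefore at most $8M$.

The function $\psi_A$ is $C^1$, with $|\psi_A'|\le4\pi\min\{1,\sqrt{\psi_A}\}$ and $|\psi_A''|\le8\pi^2$ almost everywhere. Hence $f_A$ is $128$-smooth and its gradient is bounded by an absolute constant.

**The participation rule.** For each published point $(u,v)$, consider the interval $[u-\frac14,u+\frac14]$. These intervals meet at most $2M$ unit cells in total. Send a client whose set $A$ avoids all these cells.

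This client has gradient $(1,0)$ at each published point. Its queries therefore lie within distance $2/128$ of a published point, where $\psi_A=0$. So no answer depends on $\omega$, and the output $(\hat u,\hat v)$ is independent of $\omega$. With probability $2/3$, we have $|\cos(\hat v-\omega)|\ge1/2$.

**Bounding the gradient.** For any probability vector $\lambda$, put $\beta=\sum_A\lambda_A\psi_A(\hat u)$ and $\beta'=\sum_A\lambda_A\psi_A'(\hat u)$. Jensen's inequality gives $|\beta'|\le4\pi\sqrt\beta$. Moreover,
$$\nabla f_\lambda(\hat u,\hat v)=\big(1-\beta+\beta'\sin(\hat v-\omega),\ \beta\cos(\hat v-\omega)\big).$$
If $\beta\le10^{-3}$, the first entry is at least $1/2$. Otherwise, on the event above, the second entry has absolute value at least $1/2000$. Rescaling by (6) completes the proof. ∎

### B.4 Proof of Theorem 5.4(a)

We build one chain for each large set of clients, and a schedule on which no chain can be completed. A selector then forces any stationary point of $f_\lambda$ to complete chains held by clients who have substantial weight under $\lambda$.

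Call $S\subset[n]$ *large* if $|S|\ge w/2$.

**The schedule.** Let $k=\lfloor\frac w8\ln(n/m)\rfloor$. Then $2^k\ge\frac12(n/m)^{w/12}\ge T$, so we may give the algorithm $2^k$ rounds.

Put $n_0=n$ and $n_{j+1}=\lfloor(1-6/w)n_j\rfloor$. If $n_j\ge w\ge56$, then
$$n_{j+1}\ge(1-7/w)n_j\ge e^{-8/w}n_j .$$
By induction, $n_j\ge m$ for all $j\le k$.

Arrange the rounds as the leaves of a binary tree. The root has the *pool* $[n]$. Each node at depth $j+1$ independently takes as its pool a uniform $n_{j+1}$-subset of its parent's pool. In each round, $m$ clients from the pool of that leaf participate.

For a large $S$, the nodes whose pools contain $S$ form a rooted subtree $\mathcal T_S$. Given that a parent lies in $\mathcal T_S$, its child does so with probability at most $(1-6/w)^{w/2}<1/16$. There are at most $4^{n+1}$ rooted subtrees with $n+1$ nodes. Therefore
$$\Pr\big(|\mathcal T_S|>n\text{ for some large }S\big)\le2^n\,4^{n+1}\,16^{-n}<1 .$$

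Fix pools for which every $\mathcal T_S$ has at most $n$ nodes. For each large $S$, the rounds then split into at most $n+1$ intervals, each of one of two kinds:

1. A node outside $\mathcal T_S$ whose parent is in $\mathcal T_S$. Some member of $S$ is absent throughout this interval.
2. A single round that belongs to $\mathcal T_S$.

**The chains.** For each large $S$, build a path $z_{S,0},\dots,z_{S,\ell_S}$ by reading these intervals in time order.

- For an interval of the first kind, append one link and give it to a member of $S$ who is absent throughout the interval.
- For an interval of the second kind, append two links and give them to two different members of $S$.

The path has at most $2n+3\le3n$ vertices. For sets $S$ that are not large, put $\ell_S=0$. Add coordinates $y\in\mathbb R^n$. Every $C_i$ consists of $y$ and $z_0=(z_{S,0})_{S\subset[n]}$.

Suppose that, when an interval begins, no path vertex beyond the first vertex of its links is exposed. Then the last vertex of its links is still unexposed when the interval ends. In the first case, the link's holder is absent. In the second case, no single client holds both links. By induction, $z_{S,\ell_S}$ is never exposed for any large $S$.

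**The selector.** Fix an absolute constant $a\ge1$ and a nondecreasing $C^2$ function $\vartheta$ such that $\vartheta=0$ on $(-\infty,2a]$, $\vartheta=\pi/2$ on $[3a,\infty)$, and $|\vartheta'|,|\vartheta''|\le1/2$. Define
$$\rho_S(y)=\prod_{j\in S}\sin\vartheta(y_j)\prod_{j\notin S}\cos\vartheta(y_j).$$
The vector $\rho(y)=(\rho_S(y))_S$ is a tensor product of unit vectors in $\mathbb R^2$, so it has norm $1$.

Let $\rho^j$ and $\rho^{jl}$ be obtained by rotating the indicated factors through a right angle. The vectors $\rho$, $\rho^j$ and $\rho^{jl}$ with $j<l$ are orthonormal. Write $\vartheta_j'=\vartheta'(y_j)$ and $\vartheta_j''=\vartheta''(y_j)$. In a direction $h$,
$$\rho'[h]=\sum_j\vartheta_j'h_j\rho^j,$$
$$\rho''[h,h]=\sum_j\vartheta_j''h_j^2\rho^j-\sum_j(\vartheta_j'h_j)^2\rho+2\sum_{j<l}\vartheta_j'\vartheta_l'h_jh_l\rho^{jl}.$$
Hence $\|\rho'[h]\|\le\|h\|/2$ and $\|\rho''[h,h]\|\le\|h\|^2$.

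Let $R=8an$ and $H(v)=\sqrt{1+\|v\|^2}$. With $\mathbf e_i$ the $i$-th basis vector, set
$$b_i(y,z_0)=\tfrac12\|y-R\mathbf e_i\|^2+H(z_0-\rho(y)).$$
Its second derivative in a direction $(h,\zeta)$ is
$$\|h\|^2+\nabla^2H\big[\zeta-\rho'[h],\,\zeta-\rho'[h]\big]-\langle\nabla H,\rho''[h,h]\rangle .$$
Since $\|\nabla H\|\le1$ and $0\preceq\nabla^2H\preceq I$, this lies between $0$ and $4(\|h\|^2+\|\zeta\|^2)$. The links lie on disjoint paths and add at most $4$ to the smoothness. So for any $\mu\in(0,1]$ we have a template with $L_0=9$ and $\Delta_0=R^2$.

**Bounding the gradient.** Let $g_\lambda^0$ be $g_\lambda$ without the term $\frac\mu2\|\xi\|^2$, and let $\varepsilon_0=n^{-5/2}/100$. Take $\lambda\in\Lambda_w$ and a point $\xi$ with $z_{S,\ell_S}=0$ for all large $S$. Suppose, for contradiction, that $\|\nabla g_\lambda^0(\xi)\|\le\varepsilon_0$.

Let $\gamma_S$ be the vector of partial derivatives along path $S$, and let $q=\nabla H(z_0-\rho(y))$. The link terms cancel when the entries of $\gamma_S$ are added, so their sum is $q_S$. Thus $\|q\|\le\sqrt{3n}\,\varepsilon_0\le1/3$, and
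$$\|z_0-\rho(y)\|=\frac{\|q\|}{\sqrt{1-\|q\|^2}}\le\frac12. \tag{8}$$

The gradient in $y$ is $y-R\lambda-\rho'(y)^\top q$. Hence $\|y-R\lambda\|\le\varepsilon_0+\frac16\le a$. Every $S$ with $\rho_S(y)\ne0$ therefore has two properties.

- **$S$ is large.** A client $j$ with $\lambda_j\ge1/(2n)$ has $y_j\ge3a$, so it belongs to $S$. These clients have total weight at least $1/2$, so there are at least $w/2$ of them.
- **Every $j\in S$ has $\lambda_j>1/(8n)$.** Indeed $y_j>2a$, so $R\lambda_j>a$.

Fix such an $S$, and let client $j\in S$ hold its link $\{z_{S,\ell-1},z_{S,\ell}\}$. The entries of $\gamma_S$ from position $\ell$ onward sum to $\lambda_j(z_{S,\ell}-z_{S,\ell-1})$. So each increment along the path is at most $8n\sqrt{3n}\,\|\gamma_S\|$ in absolute value. The path ends at $0$, which gives
$$|z_{S,0}|\le8n(3n)^{3/2}\|\gamma_S\| .$$
The restriction of $z_0$ to the support of $\rho(y)$ therefore has norm at most $8n(3n)^{3/2}\varepsilon_0<1/2$. Since $\|\rho(y)\|=1$, this contradicts (8). Hence $\|\nabla g_\lambda^0(\xi)\|>\varepsilon_0$.

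**Adding strong convexity.** The convex function $g_\lambda^0$ is minimized at the point $\xi^*$ with $y=R\lambda$ and $z_{S,\ell}=\rho_S(R\lambda)$ for all $S$ and $\ell$. This point has norm at most $\sqrt{R^2+3n}\le2R$.

Take $\mu=\varepsilon_0/(4R)$. Since $\langle\nabla g_\lambda^0(\xi),\xi-\xi^*\rangle\ge0$,
$$\|\nabla g_\lambda(\xi)\|\ge\|\nabla g_\lambda^0(\xi)+\mu(\xi-\xi^*)\|-\mu\|\xi^*\|\ge\varepsilon_0/2 .$$
Lemma B.1 and (6) now give an error of at least $cL\Delta\varepsilon_0^2/R^2=\Omega(L\Delta/n^7)$. The condition number is at most $20/\mu=O(n^{7/2})$. ∎

### B.5 Proof of Theorem 5.4(b)

For $j<w\le m/2$,
$$\frac{n-j}{m-j}\le1+2\Big(\frac nm-1\Big)\le\Big(\frac nm\Big)^2 .$$
So a uniform $w$-subset of $[n]$ lies in a given $m$-subset with probability at least $(m/n)^{2w}$. Draw $W$ such subsets independently. The probability that some $m$-subset contains none of them is at most $2^ne^{-n}<1$. Fix a family for which every $m$-subset contains a member.

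For each member, keep a separate run of gradient descent with step $1/L$ on the average loss of its clients. In each round, advance every run whose clients are all present. At least one run advances per round.

After $W\lceil2L\Delta/\varepsilon^2\rceil$ rounds, some run has taken at least $2L\Delta/\varepsilon^2$ steps. By the descent lemma, one of its observed gradients has squared norm at most $\varepsilon^2$. Output the iterate with the smallest observed gradient. ∎
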